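# Range-Summable Hashing Beyond 7-Wise Independence: Approximate on Affine Spaces, Exact on Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary hash function on $n$-bit keys is range-summable if its sum over a range of keys can be found without visiting them. Calderbank, Gilbert, Levchenko, Muthukrishnan and Strauss stated a $k$-universal construction with seed length and subcube summation time $n^{O(\log k)}$. Their summation algorithm is valid only for $k\le7$.

We give two constructions in which the exponent of $n$ does not depend on $k$. The first is exactly 7-universal and is $k$-universal up to statistical distance $\epsilon$. It can be summed over every subcube or affine space in time $(k/\epsilon)^{O(1)}n^3$. With time $(2^k/\epsilon)^{O(1)}n^3$, it also approximates the first $k$ moments of every linear sketch, with an error that does not grow with the domain. The second is exactly $k$-universal but supports intervals only. It has a seed of $O(kn)+k^{O(1)}$ bits and takes $k^{O(1)}n\log^3n$ bit operations per interval. Exact $k$-universality with polynomial-time subcube sums remains open for $k\ge8$.

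## 1 Introduction

A stream item often stands for many keys at once, such as an interval, a wildcard pattern, or the vertex tuples that contain a given edge. To add such an item to a linear sketch, one must sum a hash function over all of those keys. Feigenbaum *et al.* [7] introduced range-summable random variables for this purpose, and Bar-Yossef *et al.* [2] based a theory of streaming reductions on them.

The main theorem of Calderbank *et al.* [3, Theorem 3.1] asserts a $k$-universal hash function with seed length and evaluation time $O(n^r)$ and subcube sums in time $O(rn^{2r-1})$, where $r=\lceil\log(k+1)\rceil-1$. As Section 2 explains, the proof fails for $r\ge3$, that is, for $k\ge8$.

This paper proves two results for arbitrary $k$.

1. **Subcubes and affine spaces, with error $\epsilon$** (Theorem 3.1). The seed has $O(kn)+(k\log(1/\epsilon))^{O(1)}$ bits. Evaluation is nearly linear in $n$ and summation is cubic in $n$. For statistical distance $\epsilon$ on $k$ keys, the cost is polynomial in $k$ and $1/\epsilon$. That guarantee alone says little about a sketch, whose moments add up exponentially many error terms. For a further factor $2^{O(k)}$, we bound the total error in terms of Euclidean norms.

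2. **Intervals, with no error** (Theorem 4.1). The seed has $O(kn)+k^{O(1)}$ bits, and point and range operations take worst-case time $k^{O(1)}n\log^3n$. For $2\le k\le n^{c}$, where $c>0$ is an absolute constant, this seed length is within an absolute constant factor of the optimum even for hash functions without range sums.

Neither result gives exactness and subcube sums together when $k\ge8$, as [3] claimed. Proposition 3.1 shows that the method behind the first result cannot do so.

Section 2 fixes terminology and reviews earlier work. Sections 3 and 4 give the constructions, Section 5 applies them to sketches, and Section 6 concludes. The Appendix contains three technical proofs.

## 2 Definitions and Preliminaries

We write $[N]=\{0,\dots,N-1\}$ and $(y)_t=y(y-1)\cdots(y-t+1)$. Running times count bit operations and hold for every seed and input. Multiplication of $b$-bit integers or binary polynomials takes time $O(b\log^2b)$. We use the fields $\mathbb F_2[z]/(z^{2e}+z^e+1)$ with $e$ a power of 3, so that any required degree is available within a constant factor.

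**Universal Hashing.** A function $h(x;\sigma)\in\{0,1\}$ is *$k$-universal* if, for a uniform seed $\sigma\in\{0,1\}^s$, its values at any $k$ or fewer distinct keys are independent and uniform. A random polynomial of degree less than $k$ over a finite field has $k$-wise independent uniform values. Rao's bound (see [17]) gives $s\ge\lfloor k/2\rfloor(n-\log k)$ for every $k$-universal function.

**Kinds of Ranges.** Following [3], a *numerical* range-sum is taken over an interval of integers. A *bitwise* range-sum is taken over a subcube, and an *affine* range-sum over the solutions of a linear system over $\mathbb F_2$. Subcubes are affine spaces, and an interval is a disjoint union of $O(n)$ subcubes. So is a set of integer tuples in which one coordinate runs over an interval and the others are fixed, which is the kind of range used in [2].

**Constructions from Codes.** The construction of [7] is 3-universal. Gilbert *et al.* [10] obtained 7-universality from *quadratics*, by which we mean polynomials over $\mathbb F_2$ of degree at most two. Rusu and Dobra [23] compare such schemes. Ehrenfeucht and Karpinski [6] proved that the zeros of a quadratic can be counted in time $O(n^3)$, and that counting the zeros of a cubic is #P-complete.

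The hash function of [3] is a random polynomial of degree at most $r$, so summing it is #P-hard for $r\ge3$. The faulty step is Lemma 3.4 of that paper. It says that invertible affine substitutions can make the maximal monomials of any polynomial disjoint. There are only $2^{O(n\log n)}$ cubics of that form and at most $2^{n^2+n}$ substitutions, whereas there are at least $2^{\binom n3}$ cubics. Later accounts such as [22] list only the 7-universal case.

**Constructions from Trees.** For intervals, one can sample the total and then split it recursively. This idea appears in [9] and [11]; see also the construction of Naor and Reingold described in [9]. Meng *et al.* [21] showed that one $k$-wise independent hash function per level gives $k$-wise independent leaves. This takes $\Theta(kn^2)$ seed bits and order $n^2$ bit operations or more. It is exact only if the splits are sampled exactly, which their finite-precision hash values do not provide.

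Meng *et al.* [22] sum Gaussian variables over boxes using the Haar basis, and we use the one-dimensional form of that idea. Tensor sketches [1] can be applied quickly to product vectors and have strong moment bounds, but they are not $k$-universal binary hash functions.

## 3 Perturbed Quadratic Hash Functions

In this section we add to a quadratic a random function of a few other quadratics. Fix $k\ge8$ and $m\ge1$, and put $\ell=k(m+1)$. Regard $\hat x=(1,x)$ as an element of a field $\mathbb F_{2^w}$ with $n<w=O(n)$. Define
$$h(x)=q(x)+F(P(Lx)),\qquad q(x)=\sum_{i=0}^{k-1}\lambda_i\big(\hat x^{\,1+2^i}\big).\tag{3.1}$$
The following ingredients are chosen independently:

- the $\lambda_i$ are uniform linear maps $\mathbb F_{2^w}\to\mathbb F_2$;
- $L$ is a uniform $\ell\times n$ Toeplitz matrix, so $Lx$ is uniform for each $x\ne0$;
- $P:\mathbb F_2^\ell\to\mathbb F_2^m$ consists of $m$ uniform quadratics;
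- $F:\mathbb F_2^m\to\mathbb F_2$ is $k$-universal.

The function $q$ is a quadratic of the kind studied by Delsarte and Goethals [5]. Strengthening a weak generator by hashing into buckets is a familiar device; see, for example, [20]. Self-orthogonal codes, which drive our analysis, also govern the moments of stabilizer states [13]. There is an analogous result in that setting: a number of non-Clifford gates independent of the system size yields approximate designs [16].

**Bias.** Write $\chi=(-1)^h$ and $b(T)=\mathbb E\prod_{x\in T}\chi(x)$. Call a nonempty set $T$ *dependent* if every quadratic sums to zero on it. The dual of the second-order Reed–Muller code has distance 8 [18], so a dependent set has at least 8 elements. Its *rank*, the dimension of the span of $\{\hat x:x\in T\}$, is therefore at least 4.

LEMMA 3.1. *If $1\le|T|\le k$ and $T$ is not dependent, then $\sum_{x\in T}q(x)$ is a uniform bit, and so $b(T)=0$.*

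*Proof.* If the bit is not uniform, then $\sum_{x\in T}\hat x^{1+2^i}=0$ for all $i<k$. Let $e_1,\dots,e_d$ be a basis of the span of the $\hat x$. Write $\hat x=\sum_jc_j(x)e_j$ and put $u_j=\sum_{x\in T}c_j(x)\hat x$. Then $\sum_ju_je_j^{2^i}=0$ for all $i<d$. The Moore matrix $(e_j^{2^i})$ is nonsingular, so every $u_j$ is zero. Hence every product of two affine functions sums to zero on $T$. These products span the quadratics, so $T$ is dependent. ∎

LEMMA 3.2. *Let $2^m\ge k$. If $T$ is dependent of rank $d$ and $|T|\le k$, then $0\le b(T)\le2(k2^{-m})^{d/2}$.*

*Proof.* Averaging over $F$ shows that $b(T)$ is the probability that $P(Lx)$ takes each value an even number of times on $T$. Except with probability $2^{k-\ell}=2^{-km}$, the map $L$ is injective on the affine hull of $T$. Fix such an $L$, so that $LT$ has the same size and rank as $T$.

Suppose each value occurs an even number of times. For $i=1,\dots,e=\lceil d/2\rceil$, let $y_i$ be the first point of $LT$ outside the affine hull of the points chosen so far. It exists because $2(i-1)<d$. Then choose a partner $y_i'\ne y_i$ in $LT$ with $P(y_i')=P(y_i)$. Over all $P$, at most $k^e$ sequences of pairs can arise.

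Fix one sequence. Let $u$ be an affine function that vanishes on the pairs before the $i$th and equals 1 at $y_i$. Let $u'$ be affine with $u'(y_i)=1$ and $u'(y_i')=0$. The quadratic $uu'$ vanishes on the earlier pairs and separates the $i$th pair. Thus the $e$ functionals $p\mapsto p(y_i)+p(y_i')$ on quadratics are linearly independent, and all the pairs collide with probability $2^{-me}$. Therefore $b(T)\le(k2^{-m})^e+2^{-km}$, which implies the claim. ∎

**Adding Up the Biases.** The number of dependent sets is exponential in $n$. We group them into classes whose number depends only on $k$, and bound each class as follows. All norms without subscripts are Euclidean.

LEMMA 3.3. *Let $C\subseteq\mathbb F_2^t$ be a linear code with $C\subseteq C^\perp$, and let $a_1,\dots,a_t:\mathbb F_2^n\to\mathbb R$. Then*
$$\sum\prod_{i=1}^t|a_i(x_i)|\le\prod_{i=1}^t\|a_i\|,$$
*where the sum is over the $n\times t$ matrices $(x_1\cdots x_t)$ whose rows all lie in $C$.*

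*Proof.* Choose a set $J$ of coordinates such that $C$ projects bijectively onto $\mathbb F_2^J$. A codeword that vanishes outside $J$ is orthogonal to all of $\mathbb F_2^J$, so it is zero. Hence each matrix in the sum is determined by its columns in $J$, and also by its columns outside $J$. Apply Cauchy–Schwarz to the products over these two sets of columns. ∎

**Range-Sum.** Expand $(-1)^{F(y)}=\sum_{c}\gamma_c(-1)^{c\cdot y}$ by a Walsh–Hadamard transform. For an affine space $A$,
$$\sum_{x\in A}\chi(x)=\sum_{c\in\mathbb F_2^m}\gamma_c\sum_{x\in A}(-1)^{q(x)+c\cdot P(Lx)}.\tag{3.2}$$
Each exponent is a quadratic whose coefficients can be found in time $(km)^{O(1)}n^3$. After parametrizing $A$, we evaluate each inner sum in time $O(n^3)$ by [6]. Finally, $\sum_Ah=(|A|-\sum_A\chi)/2$.

THEOREM 3.1. *Let $k\ge8$ and $m\ge1$. The function (3.1) has a seed of $O(kn)+(km)^{O(1)}$ bits. It can be evaluated in time $(km)^{O(1)}n\log^2n$ and summed over any affine space in time $(km)^{O(1)}2^mn^3$. Moreover:*

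*(a) It is exactly 7-universal.*

*(b) Its values at any $k$ distinct keys are within statistical distance $(k^2/2^m)^3$ of uniform.*

*(c) Suppose $m\ge3k$, and put $\epsilon=4^{3k-m}$. Every pattern of values at $k$ distinct keys has probability $(1\pm\epsilon)2^{-k}$. For all $j\le k$ and all $a_1,\dots,a_j:\mathbb F_2^n\to\mathbb R$,*
$$\Big|\mathbb E\prod_{i=1}^j\langle a_i,\chi\rangle-\mathbb E\prod_{i=1}^j\langle a_i,\chi^*\rangle\Big|\le\epsilon\,(j-1)!!\prod_{i=1}^j\|a_i\|,\tag{3.3}$$
*where $\chi^*$ consists of fully independent uniform signs.*

*Proof.* The resource bounds follow from (3.1) and (3.2). Part (a) follows from Lemma 3.1.

For (b), condition on $L$ and $P$. The $k$ values are uniform unless some dependent subset of the keys has every value of $P(Lx)$ occurring an even number of times. In that case there are three disjoint colliding pairs. There are at most $k^6/48$ choices of such pairs. If $L$ is injective on the keys, each choice collides with probability $2^{-3m}$, because $P$ is 7-wise independent. The distance is thus at most $k^62^{-3m}/48+2^{-km}$, which proves (b).

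In (c), Fourier inversion and Lemma 3.2 bound the relative error of a pattern by $\sum_{T\neq\emptyset}b(T)\le2^{k+1}(k2^{-m})^2\le\epsilon$.

To prove (3.3), expand both products over tuples $(x_1,\dots,x_j)$. Let $T$ be the set of keys that occur an odd number of times. A tuple contributes to the difference only if $T$ is dependent, and then it contributes $b(T)\prod_i a_i(x_i)$. For each such tuple there is a set $I$ of positions that holds each element of $T$ once, together with a pairing of the other positions in which paired entries are equal. There are at most $2^k(j-1)!!$ choices of $I$ and the pairing. Fix one. By Cauchy–Schwarz, summing absolute values over the paired entries gives a factor of at most $\prod_{i\notin I}\|a_i\|$.

Classify the entries in $I$ by the row space $C$ of the matrix $(\hat x_i)_{i\in I}$. Since $T$ is dependent, $C\subseteq C^\perp$. The dimension $d\geq4$ of $C$ is the rank of $T$, and there are at most $2^{kd}$ codes of dimension $d$. Put $\rho=2^k(k2^{-m})^{1/2}\le1/2$. By Lemmas 3.2 and 3.3, these entries give a factor of at most
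$$\sum_{d\ge4}2\rho^d\prod_{i\in I}\|a_i\|\le4\rho^4\prod_{i\in I}\|a_i\|.$$
Finally, $2^k\cdot4\rho^4=4k^22^{5k-2m}\le\epsilon$, because $4k^2\le2^k$. ∎

The term $O(kn)$ in the seed is necessary for (3.3). Take $k$ even, and let every $a_i$ be the sign vector of one fixed seed. Then $2^{-s}2^{nk}\le2k^{k/2}2^{nk/2}$, so $s\ge\frac k2(n-\log k)-1$.

Some error is also necessary for expansions like (3.2), in which $\sum_c|\gamma_c|\le2^{m/2}$.

PROPOSITION 3.1. *Let $n\ge3$. Suppose that for every seed $\chi=\sum_i\gamma_i(-1)^{q_i}$, with quadratics $q_i$ and $\sum_i|\gamma_i|\le\Lambda$. Then some set $T$ of eight keys has $|b(T)|\ge\Lambda^{-8}-7\cdot2^{-n}$.*

*Proof.* Since $\chi^2=1$, the function $\chi$ has correlation at least $1/\Lambda$ in absolute value with some $(-1)^{q_i}$. The Gowers $U^3$ norm is at least every such correlation [26]. Hence, for every seed,
$$\mathbb E_{x,u_1,u_2,u_3}\prod_{c\in\{0,1\}^3}\chi(x+c_1u_1+c_2u_2+c_3u_3)\ge\Lambda^{-8}.$$
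Average over seeds. The eight points are distinct except with probability at most $7\cdot2^{-n}$. ∎

## 4 Time-Changed Haar Hash Functions

For intervals we can remove the error. We cut the keys into blocks, generate block sums whose first $k$ mixed moments are those of independent binomials, and then fill in each block. The block sums are built from sequences with Gaussian moments. Such a sequence is linear in its Haar coefficients, so one hash function serves all scales.

We may assume that $k\ge4$ is a power of two. A rational number is *short* if its numerator and denominator have $k^{O(1)}$ bits. All short constants below depend only on $k$ and are computable in time $k^{O(1)}$. A computation is *fast* if it takes time $k^{O(1)}n\log^3n$. Fix a power of two $\nu=O(n)+k^{O(1)}$ so large that $2^\nu$ exceeds every index used below. The short constants will not depend on $\nu$.

**Seeds.** At first we allow a seed to be uniform on any range $[Q]$ and count its length as $\log Q$. Independent seeds are combined in mixed radix.

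Let $\mathcal S$ be the family of subsets of $[N]$ of size at most $K$. For $S\in\mathcal S$ put
$$w_p(S)=\sum_{i=0}^{K-|S|}(-1)^i\binom{N-|S|}{i}p^{|S|+i}.$$
Möbius inversion gives
$$\sum_{S\in\mathcal S,\ S\supseteq T}w_p(S)=p^{|T|}\qquad(T\in\mathcal S).\tag{4.1}$$

We will need to index lists in which the multiplicity of $S$ depends only on $|S|$. To do so, find the size, divide by the multiplicity, and invert the combinatorial number system. The largest $x$ with $\binom xj\le z$ lies within $j$ of $(j!z)^{1/j}$, so this takes $K^{O(1)}$ arithmetic operations and integer roots.

The seed length in the next lemma is due to Harvey and Sahami [17], who also resample a few exceptional positions. The version here avoids their search for a prime.

LEMMA 4.1. *Let $K\le2k$ and $\log(ND)=O(n)+k^{O(1)}$. There are $N$ variables, $K$-wise independent and uniform on $[D]$, with fast evaluation and a seed of length $O(K\log(2ND))$.*

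*Proof.* Take $K$-wise independent values uniform on $[2^w]$, where $2^w\ge ND$ and $w=O(\log(2ND))$. Reduce them modulo $D$. Write $2^w=aD+r$ with $0\le r<D$, and put $R=(a+1)D$ and $p=(D-r)/R\le1/N$.

The terms defining $w_p(S)$ alternate in sign and do not increase in size. So $w_p$ is a probability distribution, with denominator $R^K$. Draw $S$ from it, and overwrite the positions in $S$ with independent values uniform on $\{r,\dots,D-1\}$. By (4.1), the events $x\in S$ are $K$-wise independent with probability $p$. The resulting values are therefore $K$-wise independent. Each residue has probability $(a+1)/R=1/D$. ∎

We return to bit strings by adding a signed design to many copies of a genuine one, in the manner of Wilson [27].

LEMMA 4.2. *Suppose a $k$-universal function on $[2^n]$ has fast prefix sums and a seed uniform on $[Q]$, where $\log Q=O(kn)+k^{O(1)}$. Then there is such a function whose seed is a uniform string of $O(kn)+k^{O(1)}$ bits.*

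*Proof.* By repeating seeds, assume $2^k\mid Q$. Write $h_\sigma$ for the function with seed $\sigma$. Take $N=2^n$, $K=k$ and $V=|\mathcal S|$. Let $s$ be least with $2^s\ge Q^2V^3$, and write $2^s=aQV+r$ with $0\le r<QV$. Then $2^k\mid r$ and $a>rV$.

For each pair $(\sigma,S)\in[Q]\times\mathcal S$, list the function $h_\sigma\oplus1_S$. Give it multiplicity $a$ if $\sigma\ne0$, and $a+rw_{1/2}(S)$ if $\sigma=0$. These are nonnegative integers, since $|w_{1/2}(S)|\le V$.

For $T\in\mathcal S$, equation (4.1) shows that exactly $(aQV+r)2^{-|T|}$ entries differ from $h_0$ on all of $T$. Thus the list has $2^s$ entries, and a uniform entry is $k$-universal by inclusion–exclusion. Its prefix sums are those of $h_\sigma$ with at most $k$ corrections. ∎

**White Sequences.** For a finite random sequence $Y$, write $Y[x]=\sum_{u<x}Y(u)$. Call $Y$ *$K$-white with exponent $\psi$* if
$$\mathbb E\exp\Big(\sum_ut_uY(u)\Big)\equiv_K\exp\Big(\sum_u\psi(t_u)\Big).$$
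Here $\psi(0)=0$, and $\equiv_K$ means that two formal power series agree up to total degree $K$. Exponents add when independent sequences are added. They also add when disjoint stretches of one white sequence are added. The sequence $cY+a$ has exponent $\psi(ct)+at$.

The following lemma is proved in the Appendix.

LEMMA 4.3. *There are a short positive integer $v$ and integer-valued random variables $\xi,\eta$ such that*
$$\ln\mathbb Ee^{t\xi}\equiv_kvt^2,\qquad\ln\mathbb Ee^{t\eta}\equiv_k\frac v4t^2-(k+1)\ln\frac{e^t-1}t.$$
*Each takes at most $2k+2$ values. The values and probabilities are short, and the probabilities of $\xi$ are dyadic.*

LEMMA 4.4. *For $K\le k$ there is a $K$-white sequence $g$ of length $2^\nu$ with exponent $vt^2$, fast prefix sums, and seed length $O(K\nu)+k^{O(1)}$. Its values lie in $2^{-\nu}\mathbb Z$ and are bounded by a short constant.*

*Proof.* For a dyadic interval $I$ of length $2^i\ge2$, let $\phi_I$ be $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Include also the constant function $1$, with $i=\nu$. The functions $2^{-i/2}\phi_I$ form an orthonormal basis.

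One random polynomial of degree less than $K$ supplies $K$-wise independent pairs $(\xi_I,\xi_I')$ of independent copies of $\xi$. Put $g=\sum_I\zeta_I\phi_I$, where
$$\zeta_I=2^{-i/2}\xi_I\quad(i\text{ even}),\qquad\zeta_I=2^{-(i+1)/2}(\xi_I+\xi_I')\quad(i\text{ odd}).$$
The mixed moments of $g$ up to degree $K$ are unchanged if the copies of $\xi$ are replaced by independent Gaussians of variance $2v$. Orthonormality then gives whiteness. The bound on $|g|$ follows from the convergence of $\sum2^{-i/2}$. The Appendix shows how to compute prefix sums fast. ∎

**Rounding.** We next make a white sequence integral by rounding its prefix sums. Adding several uniform variables before rounding is classical dithering [12]. We use a cyclic form, related to Stanley's map [24], for which $2K$-wise independence suffices. Rounding creates a negative correlation between neighbors, which we cancel with a moving average of $g$.

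LEMMA 4.5. *There is a short positive integer $A$ with the following property. Let $K\le k$, and let $Y$ be $K$-white with exponent $\psi$ and values in $q^{-1}\mathbb Z$, where $q$ is a short integer. Then there is an integer-valued $K$-white sequence $Y'$ with exponent $\psi+vt^2$ and $|Y'-Y|\le A$. It uses an additional seed of length $O(K\nu)+k^{O(1)}$, and $Y'[x]$ can be computed fast from $Y[x]$.*

*Proof.* Independently take $g$ from Lemma 4.4 and $K$-wise independent copies $\eta(x)$ of $\eta$ from Lemma 4.1. Put
$$y(x)=Y[x]+\tfrac12\big(g[x]+g[x+1]\big)+\eta(x).$$
Let $V_i(x)$, for $0\le i\le k$, be a further family of $2K$-wise independent variables uniform on $[0,1)$. With braces denoting fractional parts, put
$$e(x)=\sum_{i<k}\{V_{i+1}(x)-V_i(x)\}+\{V_0(x)-V_k(x)-y(x)\}.$$
Then $Z=y+e$ is an integer:
$$Z=-\sum_{i<k}\lfloor V_{i+1}-V_i\rfloor-\lfloor V_0-V_k-y\rfloor.\tag{4.2}$$
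Define $Y'(u)=Z(u+1)-Z(u)$, so that $Y'[x]=Z(x)-Z(0)$.

The terms of $e(x)$ correspond to the edges of a cycle of length $k+1$. Any $K$ terms, over all $x$, form a forest on at most $2K$ vertices. Removing leaves one at a time shows that these terms are independent and uniform, even given $Y$, $g$ and $\eta$. So in moments of degree at most $K$, we may treat $e$ as an independent white sequence with exponent $(k+1)\ln((e^t-1)/t)$. Then $d=\eta+e$ has exponent $vt^2/4$. Now
$$Y'(u)=Y(u)+\tfrac12\big(g(u)+g(u+1)\big)+d(u+1)-d(u).$$
This gives the bound $A$. With $t_u=0$ outside the index range, $g$ and $d$ together contribute
$$\frac v4\sum_x\big((t_{x-1}+t_x)^2+(t_{x-1}-t_x)^2\big)=v\sum_ut_u^2$$
to the logarithm of the moment generating function, as required.

It remains to use a finite seed. Let $q'=2^{\nu+1}q$, so that $q'y$ is integral, and write $V_i=(W_i+\theta_i)/q'$. By Lemma 4.1, take $2K$-wise independent $W_i(x)$ uniform on $[q']$. Separately, take $2K$-wise independent uniform permutations $\pi(x)$ of $k+1$ objects. For the analysis only, draw $k+1$ fresh uniform points of $[0,1)$ for each $x$, and assign them to the $\theta_i(x)$ in the relative order $\pi(x)$. The $V_i(x)$ then have the required law. Each floor in (4.2) depends only on $y$, $W$ and $\pi$, so the $\theta_i$ are never generated. ∎

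Taking $Y=0$ gives an integer sequence with exponent $vt^2$ and values in $[-A,A]$. We call it a *basic sequence of order $K$*.

**Time Change.** To obtain non-Gaussian moments, we use one sequence as a clock for another. This is the classical operation of subordination [8]. If $\tau$ has nonnegative integer values, define
$$(X\circ\tau)(u)=X[\tau[u+1]]-X[\tau[u]].$$
Its prefix sums are simply $X[\tau[x]]$.

LEMMA 4.6. *Let $X$ and $\tau$ be independent and $K$-white, with exponents $\varphi$ and $\psi$. Then*
$$\mathbb E\exp\sum_u\big(t_u(X\circ\tau)(u)+t_u'\tau(u)\big)\equiv_K\exp\sum_u\psi\big(\varphi(t_u)+t_u'\big).$$
*If $K$ is even, $\varphi'(0)=0$ and all $t_u'=0$, it suffices that $\tau$ be $K/2$-white.*

*Proof.* Given $\tau$, the entries of $X\circ\tau$ are sums over disjoint stretches of $X$. The conditional expectation therefore agrees up to degree $K$ with $\exp\sum_u\tau(u)(\varphi(t_u)+t_u')$. Now substitute $\varphi(t_u)+t'_u$ into the identity for $\tau$. If the substituted series have no linear terms, monomials of degree above $K/2$ produce only monomials of degree above $K$. ∎

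The last sentence of the lemma will make the seed lengths form a geometric series. Let $\beta(t)=\ln((1+e^t)/2)=\sum_r\beta_rt^r$, so that $\beta_1=1/2$ and $\beta_2=1/8$.

LEMMA 4.7. *For some short power of two $B$, there is a $k$-white sequence of length $N=2^n$ with exponent $B\beta$ and values in $\{0,\dots,B\}$. It has fast prefix sums and seed length $O(kn)+k^{O(1)}$.*

*Proof.* Let $k=2^L$. Take independent basic sequences $G_i$ of order $2^i$, for $1\le i\le L$, and three more, $G,G',G''$, of order $k$.

We first construct an exponent whose first $k$ coefficients are all positive. Let $\tau_0=1$, which has exponent $f_0(t)=t$, and put
$$\tau_i=G_i\circ\tau_{i-1}+A(2A)^{i-1}.$$
By induction, $0\le\tau_i\le(2A)^i$, and $\tau_i$ is $2^i$-white with exponent
$$f_i(t)=A(2A)^{i-1}t+f_{i-1}(vt^2).$$
Thus $f_L$ is a positive combination of $t,t^2,t^4,\dots,t^k$. The sequence $X=(G+1)\circ\tau_L$ is $k$-white with exponent $f(t)=f_L(t+vt^2)$. For $1\le r\le k$, the coefficient $p_r$ of $t^r$ in $f$ is positive and short.

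Next we match the coefficients of degrees 3 to $k$. Let $\tau=G'+A$ and $u_j=(j-1)N+u$. Put $B=\lambda^3$, where $\lambda$ is a power of two to be chosen. Define
$$Y_1(u)=\lambda\sum_{j=1}^{k-2}\big(j\,(X\circ\tau)(u_j)+c_j\tau(u_j)\big).$$
By Lemma 4.6, its exponent is $\sum_j(AF_j+vF_j^2)$, where $F_j=f(js)+c_js$ and $s=\lambda t$. For $3\le r\le k$, the coefficient of $s^r$ is
$$R_r+2vp_{r-1}\sum_{j=1}^{k-2}j^{r-1}c_j,$$
where $R_r$ is short and depends on neither $\lambda$ nor the $c_j$. Set this equal to $\beta_r\lambda^{3-r}$ and solve the Vandermonde system. The solution is rational and is bounded by a short constant, uniformly in $\lambda\ge1$. Up to degree $k$, the exponent of $Y_1$ is then
$$b_1t+b_2t^2+B\sum_{r\ge3}\beta_rt^r.$$
For a short $C$ independent of $\lambda$, we have $|Y_1|,|b_1|\le C\lambda$ and $|b_2|\le C\lambda^2$.

Finally we correct the mean and variance. Put $\omega=(B/8-b_2)/v-1$. Choose $\lambda$ short but so large that
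$$0<\omega\le B,\qquad2C\lambda+5A\lambda^{3/2}+A\le B/2.$$
Write $\omega=a/b=ab/b^2$ with positive integers $a,b$, and expand $ab$ in binary. Every power of two is a square or twice a square. This expresses $\omega$ as $\sum_jd_j^2$, with $k^{O(1)}$ positive short rationals $d_j$ satisfying $\sum_jd_j\le5\sqrt\omega$. The sequence $Y_2(u)=\sum_jd_jG''(u_j)$ has exponent $v\omega t^2$.

Apply Lemma 4.5 to $Y_1+Y_2+B/2-b_1$. The result is integral, is $k$-white with exponent $B\beta$, and always lies within $B/2$ of $B/2$.

Every index used is at most $N$ times a short constant, which justifies the choice of $\nu$. A prefix sum needs $k^{O(1)}$ prefix sums of basic sequences and one last rounding. The orders of all the basic sequences and of the last rounding add up to less than $6k$. The seed therefore has length $O(k\nu)+k^{O(1)}$. ∎

**Filling the Blocks.** Inside a block we can afford recursive splitting, because there are only $k^{O(1)}$ levels. The Appendix proves the following exact form of that method.

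LEMMA 4.8. *For a short power of two $B$, there are a short integer $D_0$ and sets $S(y,z)\subseteq[B]$ of size $y$, for $0\le y\le B$ and $z\in[D_0]$, with two properties. Prefix counts in $S(y,z)$ take time $k^{O(1)}$. For uniform $z$ and every $T\subseteq[B]$ of size $t\le k$,*
$$\Pr[T\subseteq S(y,z)]=(y)_t/(B)_t.$$

THEOREM 4.1. *For all $n\ge2$ and $k\ge1$, there is an explicit, exactly $k$-universal binary hash function on $n$-bit keys whose seed is a uniform string of $O(kn)+k^{O(1)}$ bits. Its value at any key and its sum over any interval can be computed in worst-case time $k^{O(1)}n\log^3n$.*

*Proof.* Take $Y$ from Lemma 4.7. Independently, take $k$-wise independent $z(u)$ uniform on $[D_0]$ from Lemma 4.1. For $i\in[B]$, let $h(uB+i)=1$ exactly when $i\in S(Y(u),z(u))$. A prefix sum of $h$ is $Y[u]$ plus a prefix count in one block.

Consider a set of at most $k$ keys, of which $t_u$ lie in block $u$. The probability that all of them hash to 1 is
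$$\mathbb E\prod_u\frac{(Y(u))_{t_u}}{(B)_{t_u}}.$$
The product is a polynomial in $Y$ of total degree at most $k$. We may therefore replace the $Y(u)$ by independent Binomial$(B,1/2)$ variables, which gives $\prod_u2^{-t_u}$. Inclusion–exclusion gives $k$-universality, and Lemma 4.2 makes the seed a bit string. ∎

## 5 Applications

Table 1 compares the constructions.

| | Independence | Ranges | Seed bits | Range-sum time |
|---|---|---|---|---|
| [3], valid case | exact, $k\le7$ | affine | $O(n^2)$ | $O(n^3)$ |
| [3], as claimed | exact, any $k$ | affine | $n^{O(\log k)}$ | $n^{O(\log k)}$ |
| [21] | any $k$, given exact splits | intervals | $\Theta(kn^2)$ | $O(n)$ hash evaluations and splits |
| Theorem 3.1(b) | any $k$, distance $\epsilon$ | affine | $O(kn)+(k\log\frac1\epsilon)^{O(1)}$ | $(k/\epsilon)^{O(1)}n^3$ |
| Theorem 4.1 | exact, any $k$ | intervals | $O(kn)+k^{O(1)}$ | $k^{O(1)}n\log^3n$ |

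*Table 1: Binary range-summable hash functions on $n$-bit keys.*

A linear sketch stores $\langle a,\chi\rangle$ for a frequency vector $a$. Theorem 3.1 lets us maintain it when an update adds a constant to $a$ on a whole affine space. For even $k\ge8$ and $m=3k$, inequality (3.3) gives $\mathbb E\langle a,\chi\rangle^k\le2k^{k/2}\|a\|^k$. Hence
$$\Pr\big[|\langle a,\chi\rangle|>2\sqrt k\,\|a\|\big]\le2^{1-k}.$$
A single counter thus satisfies a Chernoff-type bound at failure probability $\delta$, with range-sum time $\delta^{-O(1)}n^3$.

Sketches with many counters need many-valued hash functions. For intervals these follow from the rank mechanism of wavelet trees [14].

THEOREM 5.1. *For $1\le b\le n$, there is an exactly $k$-wise independent uniform hash function from $[2^n]$ to $\{0,1\}^b$ with a seed of $O(bkn)+bk^{O(1)}$ bits. The number of keys in a given interval with a given hash value can be found in time $bk^{O(1)}n\log^3n$.*

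*Proof.* Take independent functions $h_1,\dots,h_b$ from Theorem 4.1 on $2n$-bit keys. A key $x$ carries a state $(c,r)$, in which $c$ is initially empty and $r=x$. Its $i$th output bit is $h_i(c,r)$. Replace $r$ by the number of $r'<r$ with $h_i(c,r')=h_i(c,r)$, and then append the output bit to $c$.

By induction, the keys with a given string $c$ receive the ranks $0,1,2,\dots$ in increasing order. Distinct keys therefore have distinct states. So, given the earlier functions, the next bits of any $k$ keys are independent and uniform. The same invariant shows that the number of keys below $x$ with a given value is found by $b$ successive prefix counts. ∎

With $k=4$, this supports an interval update of a Count-Sketch [4] with $2^m$ counters, $m<n$, in time $O((m+1)2^mn\log^3n)$. The bound in [3, Theorem 5.1] is $O(n^3+2^mn^2)$, although that bound also covers subcubes.

## 6 Conclusion

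For every $k$, a perturbed quadratic gives almost $k$-universal hashing with affine range sums in time cubic in $n$. For a further factor exponential in $k$, it also approximates the first $k$ moments of linear sketches. For intervals, time-changed Haar sequences give exact $k$-universality, with seed length $O(kn)+k^{O(1)}$ and time polynomial in $k$ and nearly linear in $n$.

**Future Work.** The main question left open is whether an exactly 8-universal binary hash function can be summed over all subcubes in polynomial time. By Proposition 3.1, such a function cannot be a combination of quadratic phases of subexponential total weight. We also do not know whether the additive $k^{O(1)}$ in Theorem 4.1 can be removed. We have not optimized the powers of $k$, and that construction is not intended to be practical.

## Appendix

We first show how to prescribe the denominator of a distribution without changing its moments. Let $J$ be a set of $k+1$ consecutive integers, with Lagrange polynomials $\ell_j$ for $j\in J$. Each $\ell_j$ has degree $k$ and is integral on $J$. It is therefore an integer combination of $\binom x0,\dots,\binom xk$.

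LEMMA A.1. *Let $X$ be integer-valued with $|X|\le M$. Suppose it has mass at least $\delta$ at each point of $J$ and takes at most $k+1$ other values. Let $D\ge(k+1)(2M)^k/\delta$ be an integer such that $D\,\mathbb E\binom Xr\in\mathbb Z$ for $r\le k$. Then the probabilities can be changed, in polynomial time, to multiples of $1/D$ without enlarging the support or changing the first $k$ moments.*

*Proof.* Round down the mass at each $s\notin J$ to a multiple $p_s'$ of $1/D$. If this removes $\epsilon_s$, add $\epsilon_s\ell_j(s)$ to the mass at each $j\in J$. By interpolation, moments of orders $0,\dots,k$ are preserved. No mass becomes negative, since $|\ell_j(s)|\le(2M)^k$. The new mass at $j$ is $\mathbb E\ell_j(X)-\sum_sp_s'\ell_j(s)$, which is a multiple of $1/D$. ∎

*Proof of Lemma 4.3.* Gauss–Hermite quadrature [25] gives $k+1$ distinct nodes $z_i$ with positive weights that reproduce moments $0,\dots,k$ of the Gaussian of variance 2. Let $H_0=1$, $H_1=z$ and $H_{j+1}=zH_j-2jH_{j-1}$. The nodes are the roots of $H_{k+1}$, and the weight at $z_i$ is
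$$\Big(\sum_{j\le k}\frac{H_j(z_i)^2}{2^jj!}\Big)^{-1}.$$
The $H_j$ have short integer coefficients. So the nodes have size at most $2^{k^{O(1)}}$, and the weights are at least $2^{-k^{O(1)}}$. The nodes are at least $2^{-k^{O(1)}}$ apart by the root separation bound [19].

By Cramer's rule, there is a short $\delta>0$ such that the Vandermonde system for the weights keeps a positive solution when the nodes and moments each move by at most $(k+2)\delta$. Fix nonzero short rationals $z_i'$ within $\delta$ of the nodes.

Let $\gamma(t)$ be either $0$ or $-(k+1)\ln((e^t-1)/t)$. Let $\mu\ge k$ be a multiple of $k!$ and of the denominators of the $z_i'$. We seek $X$ with $\ln\mathbb Ee^{tX}\equiv_k\mu^2t^2+\gamma(t)$. The required moments of $X/\mu$ are read from $\exp(t^2+\gamma(t/\mu))$. For all $\mu$ above a short bound, they are within $\delta$ of the Gaussian moments, and $|\mu z_i'|>k$ for every $i$. Fix such a short $\mu$.

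Put mass $\delta$ on each of $0,\dots,k$. This contributes at most $(k+1)\delta$ to each moment of $X/\mu$. Positive rational masses at the integers $\mu z_i'$ therefore supply the remainder.

With the second choice of $\gamma$ we obtain $\eta$, where $v=4\mu^2$. With $\gamma=0$ and $2\mu$ in place of $\mu$, we obtain $\xi$. Up to order $k$, the odd moments of $\xi$ vanish, and $\mathbb E\xi^{2r}=(2r)!v^r/r!$ is a multiple of $k!$ for $r\ge1$. Thus $\mathbb E\binom\xi r$ is an integer for $r\le k$. Lemma A.1 now applies with $D$ a short power of two. ∎

*Proof of the running time in Lemma 4.4.* Let $x$ have bits $x_1,\dots,x_\nu$, most significant first. Only the constant function and the $\nu$ intervals containing $x$ contribute to $g[x]$. Give the constant function the key $0$. Give the interval of depth $j$ containing $x$ the key
$$y_j=\sum_{i\le j}x_iz^{i-1}+z^j\in\mathbb F_2[z].$$
Distinct intervals have distinct keys. The pair $(\xi_I,\xi_I')$ is read from $k^{O(1)}$ coordinates of the value at this key of a random polynomial of degree less than $K$. The field has degree $O(\nu)+k^{O(1)}$, large enough to hold both the keys and these coordinates.

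Each coordinate has the form $\sum_{r<K}\lambda_r(y_j^r)$, where the $\lambda_r$ are linear functionals on $\mathbb F_2[z]$. Their values on monomials of degree at most $K\nu$ can be tabulated fast. Indeed, the field modulus divides $z^{3e}-1$, modulo which multiplication by $z$ is a cyclic shift.

We compute this coordinate for all $j$ at once by recursion. An instance of size $\ell$ consists of $\ell$ bits and the functionals on polynomials of degree at most $K\ell$. It asks for the values at depths $j<\ell$. The first half of the depths is an instance of size $\ell/2$. In the second half, $y_j=a+z^{\ell/2}y'$, where $a$ is fixed of degree less than $\ell/2$ and $y'$ is a key formed from the remaining bits. This is an instance of size $\ell/2$ with functionals
$$\lambda_r'(p)=\sum_{r\le s<K}\binom sr\lambda_s\big(a^{s-r}z^{r\ell/2}p\big),\qquad\deg p\le K\ell/2.$$
Their tables need $O(K^2)$ polynomial multiplications of degree $O(K\ell)$. The recurrence $T(\ell)=2T(\ell/2)+K^{O(1)}\ell\log^2\ell$ shows that all the coefficients $\zeta_I$ are found fast.

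The interval of length $2^i$ contributes $\zeta_I(x\bmod2^i)$ or $\zeta_I(2^i-(x\bmod2^i))$, according to the half in which $x$ lies. Apart from the constant function and a sum of shifted short integers, we must evaluate
$$\sum_{j<i}\big(x_{\nu-j}2^j\big)\big(\alpha_i2^{-\lceil i/2\rceil}\big),$$
where the $\alpha_i$ are known short integers. Split the index range in half. In a window of $\ell$ indices, the pairs that cross the split contribute one product of two numbers with $O(\ell)+k^{O(1)}$ significant bits. The other pairs are handled recursively. A recurrence of the same form gives the bound. ∎

*Proof of Lemma 4.8.* Consider an interval of length $M$, a power of two with $2\le M\le B$, that is to contain $y$ ones. For a uniform $y$-subset, the number $a$ of ones in the left half is hypergeometric. It satisfies
$$\mathbb E\binom ar=\binom yr\frac{(M/2)_r}{(M)_r}\qquad(r\le M),$$
and the expectation is zero for $r>M$. Put $\delta=(M+1)^{-2k-1}$. Let $D$ be a short multiple of $(M)_{\min(k,M)}$ that is at least $(k+1)(2M)^k/\delta$. Note that $D$ does not depend on $y$.

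We claim that in time $k^{O(1)}$ one can compute a distribution on the support of $a$ with the same first $k$ moments and with denominator $D$. If the support has at most $k+1$ points, choose $J$ to contain it. The true probabilities are then $\mathbb E\ell_j(a)$, and they already have this form.

Otherwise, choose $J$ inside the support and containing the mode $\lfloor y/2\rfloor$. The mode has mass at least $1/(M+1)$, and neighboring masses differ by a factor of at most $M^2$. So each point of $J$ has mass at least $\delta$. Remove $\delta$ from each and normalize. The remaining moment vector is a known rational point in the convex hull of the vectors $(s,s^2,\dots,s^k)$, where $s$ runs over the support.

We use the following theorem [15, Theorems 6.4.9 and 6.5.11]. Suppose a rational polytope in $\mathbb R^k$ has vertices of polynomial bit length, and linear functions can be optimized over it in polynomial time. Then any given rational point in it can be written as a convex combination of at most $k+1$ vertices in deterministic polynomial time. Here optimization means maximizing a polynomial of degree at most $k$ over an interval of integers. For this it suffices to test the endpoints and the integers next to the real roots of the derivative. Decompose the moment vector, restore the mass on $J$, and apply Lemma A.1. This proves the claim.

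Now start with $y$ ones in $[B]$ and split recursively using these distributions. At each level, use $k$-wise independent labels uniform on $[D]$ from Lemma 4.1, and make the levels independent. Their combined seed is $z$. Each count is feasible for its interval, so the leaves define a set of size $y$. A prefix count follows one path of length $\log B=k^{O(1)}$.

Fix $T$ with $|T|=t\le k$. At the level whose intervals $I$ have length $M$ and counts $y_I$, put
$$\Phi=\prod_I\frac{(y_I)_{|T\cap I|}}{(M)_{|T\cap I|}}.$$
Independent hypergeometric splits would preserve the conditional expectation of $\Phi$, because $\Phi$ is the probability of covering $T$ when each interval is filled uniformly. Our splits are independent on the at most $k$ intervals that meet $T$. Moreover, the next value of $\Phi$ has degree at most $k$ in each split. So our splits preserve the expectation as well. At the root $\Phi=(y)_t/(B)_t$, and at the leaves $\Phi$ is the indicator of $T\subseteq S(y,z)$. ∎
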